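# A universal learning curve: Optimal generalization of two-layer networks on structured data

Claude

*Autonomous unpublished manuscript*

## Abstract

Replica calculations from the early 1990s found the same asymptotic learning curve in several networks whose inputs have independent coordinates. With $\alpha$ examples per weight, a student drawn from the posterior errs with probability $0.625/\alpha$. For the perceptron, the optimal predictor errs with probability $0.442/\alpha$. We prove that both constants are universal in high dimension. They hold for any fixed number of hidden units, any non-degenerate polyhedral readout, any smooth concentrated prior, and any well-conditioned input distribution under which a typical input has no close neighbour in the training set. The coordinates of an input may be strongly dependent. For single-layer models we also obtain an exact formula for the mutual information at every $\alpha$. The proof is an adaptive interpolation in which the order parameter is a matrix indexed by all the weights.

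## 1 Introduction

Consider a network with $n$ weights that learns from $m=\alpha n$ noiseless examples. Vapnik–Chervonenkis theory bounds its optimal error by a multiple of $1/\alpha$, without determining the constant [2, 3]. Statistical mechanics supplies the constant in teacher-student models with independent input coordinates. For the perceptron, a student sampled from the posterior has error $0.625/\alpha$ at large $\alpha$ [4], and the Bayes-optimal predictor has error $0.442/\alpha$ [5]. The first number then reappeared in replica calculations for parity and committee machines with a fixed number of hidden units [6, 7, 8].

In the same years Amari [9] found that the *logarithmic* loss of a regular noiseless model is asymptotically $n/m$, whatever the architecture and the inputs. This left open whether the probability of misclassification obeys a similar law. The numbers $0.442$ and $0.625$ come from Gaussian integrals, and these enter the replica calculation through a central limit theorem for the inputs. They could therefore be artefacts of unstructured data, a recognized limitation of the whole approach [10].

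We show that they are not. The Gaussian variables are produced by the posterior itself, under a weak condition on the data.

## 2 Summary of contributions and related works

The committee machine illustrates the result. Take $K$ odd, independent standard Gaussian weight vectors $W_1^*,\dots,W_K^*\in\mathbb R^d$, and labels
$$Y=\operatorname{sign}\Big[\sum_{l=1}^K\operatorname{sign}(\xi\cdot W_l^*)\Big].$$
Let the input $\xi$ have any distribution on the unit sphere with the following two properties. The eigenvalues of $d\,\mathbb E\xi\xi^\top$ are bounded above and below, and two independent inputs satisfy
$$d\;\mathbb P(|\xi\cdot\xi'|>\eta)\to0\qquad\text{for every }\eta>0 .$$
With $\alpha Kd$ examples, as $d\to\infty$ and then $\alpha\to\infty$, the optimal error is asymptotic to $0.442/\alpha$. Our main contribution, Theorem 3.2, proves this for a general class of architectures and priors. Our second contribution, Theorem 3.1, is a replica formula for single-layer models on such data, valid at all $\alpha$.

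The starting point is the treatment of the committee machine by Aubin, Maillard, Barbier, Krzakala, Macris and Zdeborová [1]. Working with i.i.d. Gaussian inputs, they handle a hidden layer by making the overlap a $K\times K$ matrix. The prior may be any bounded law on $\mathbb R^K$, and the adaptive interpolation path of [11, 12] becomes the solution of a matrix differential equation. We let the matrix index run over all $n$ weights. The order parameter is then large enough to assign a separate posterior variance to each input.

Three new steps make this possible.

1. The posterior variance at a typical input concentrates, because only $e^{o(n)}$ perturbations of the model have to be tested.
2. A Gaussian side channel turns this concentration into Gaussianity of the posterior marginal. This replaces integration by parts in the inputs.
3. The interpolation flow is monotone in the order of positive matrices. This replaces the Jacobian bound of [1].

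Rigorous replica formulas are known for inputs with independent entries [12, 13], for some multi-layer priors [14], and for particular structured designs in linear regression [15, 16]. For general input distributions, Malzahn and Opper [17] proposed a heuristic variational approximation, and Theorem 3.1 is an exact statement in that spirit.

Gaussian equivalence for structured features was conjectured in [18]. It has been proved for empirical risk minimization in settings where the relevant projections of the data are nearly Gaussian [19, 20]. Recent work treats Gaussian mixtures [21] and departures from Gaussian equivalence [22]. We make no comparison with Gaussian data. To our knowledge, the two constants had not been established for any comparably general class of inputs, even for the perceptron.

Several of our tools have precedents. The covering argument is of the kind used in mean-field approximation [23, 24]. The averaged bound on the posterior covariance is familiar from stochastic localization [25]. Gaussianity of a fresh measurement under the posterior is central to [13], where it comes from the Gaussian design. The order of our infimum and supremum is that of the Hopf formula in [27].

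## 3 Main technical results

### 3.1 The model

The vector $W^*\in\mathbb R^n$ collects all the weights to be learned and has prior $P_0$. An input is an $n\times K$ matrix whose $l$-th column is the feature vector seen by the $l$-th hidden unit. The inputs $X_1,X_2,\dots$ are i.i.d. with law $P_X$ and independent of $W^*$. The labels are drawn independently as
$$Y_\mu\sim P_{\rm out}(\,\cdot\,|\,X_\mu^\top W^*).$$
They belong to a finite set $\mathcal Y$, and $z\mapsto P_{\rm out}(y|z)$ is continuous almost everywhere on $\mathbb R^K$. The channel and $K$ are fixed, while $P_0$ and $P_X$ depend on $n$. Throughout, $\alpha$ counts examples per weight.

We write $x,x'$ for fresh independent inputs, $\|\cdot\|$ for the operator norm, and $\preceq$ for the order of positive semidefinite matrices. Put $\rho=\mathbb E W^*W^{*\top}$ and $\rho_x=x^\top\rho x$. The following hypotheses are in force, with a constant $\Lambda\ge1$.

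- **(H1)** $\mathbb EW^*=0$, $\rho\preceq I$ and $\mathbb E|W^*|^4\le\Lambda n^2$. For each $\eta>0$ there is $c(\eta)>0$ such that, for large $n$, every 1-Lipschitz function $F$ satisfies $\mathbb P(|F(W^*)-\mathbb EF(W^*)|>\eta\sqrt n)\le2e^{-c(\eta)n}$.
- **(H2)** Almost surely $\|x\|\le1$ and $\rho_x\succeq\Lambda^{-1}I$. Moreover $\mathbb Exx^\top\preceq(\Lambda/n)I$.
- **(H3)** $\kappa_n\equiv n\,\mathbb E\|x^\top x'\|^4\to0$.

Hypothesis (H2) gives $n\mathbb E\|x^\top x'\|_F^2\le\Lambda K$. Hence (H3) is equivalent to $n\,\mathbb P(\|x^\top x'\|>\eta)\to0$ for all $\eta>0$.

### 3.2 The two auxiliary problems

The first problem is a Gaussian channel on the whole weight vector. For an $n\times n$ matrix $R\succeq0$ and $Z\sim\mathcal N(0,I_n)$, set
$$I_0(R)=I(W^*;\,R^{1/2}W^*+Z).$$

The second is $K$-dimensional. Its parameters range over the compact set
$$\mathcal A=\{(V,\varrho):\ 0\preceq V\preceq\varrho,\ \ \Lambda^{-1}I\preceq\varrho\preceq I\}.$$
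One observes $\omega\sim\mathcal N(0,\varrho-V)$ and must predict a label generated from $\omega+V^{1/2}U$, where $U\sim\mathcal N(0,I_K)$ is hidden. The predictive law is $p(\omega)=\mathbb E_UP_{\rm out}(\cdot|\omega+V^{1/2}U)$. We score a law $p$ on $\mathcal Y$ by one of three concave functions:
$$\ell_{\rm Bayes}(p)=1-\max_yp_y,\qquad\ell_{\rm Gibbs}(p)=1-\sum_yp_y^2,\qquad\ell_{\rm ent}(p)=-\sum_yp_y\ln p_y .$$
For each of them put $e_\ell(V;\varrho)=\mathbb E\,\ell(p(\omega))$. The information carried by one label is
$$h(V;\varrho)=e_{\rm ent}(V;\varrho)-e_{\rm ent}(0;\varrho).$$
Up to signs and affine terms, $I_0$ and $h$ are the free entropies $\psi_{P_0}$ and $\Psi_{P_{\rm out}}$ of [1], with overlap $\varrho-V$.

### 3.3 The mutual information

For an $n\times n$ matrix $0\preceq S\preceq\rho$, define
$$H(S)=m\,\mathbb E_x\,h(x^\top Sx;\rho_x).$$

**Theorem 3.1 (Replica formula for structured data).** *Let $K=1$ and $m=\lfloor\alpha n\rfloor$, and assume (H1)–(H3). Then*
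$$I(W^*;Y_1,\dots,Y_m\,|\,X)=\inf_{0\preceq S\preceq\rho}\ \sup_{R\succeq0}\Big\{I_0(R)+H(S)-\tfrac12\operatorname{Tr}RS\Big\}+o(n).$$

For the standard Gaussian prior the supremum equals $H(S)+\frac12(\operatorname{Tr}S-n-\ln\det S)$.

**Remark (Hidden layers).** The restriction to $K=1$ is used only for the concavity of $h$ in $V$. For the parity machine with $K=2$ and $\varrho=I$,
$$h(\operatorname{diag}(1,0))=h(\operatorname{diag}(0,1))=\ln2>h(I/2).$$
This failure of concavity survives a small smoothing of the channel. The convexity of $\Psi_{P_{\rm out}}$ stated in [1] therefore does not hold for every channel, and we do not use it. For $K\ge2$ we use instead that $h$ is close to a concave function when $V$ is small.

### 3.4 The optimal generalization error

Let $\hat p_k(x)$ be the posterior law of the label of $x$ after $k$ examples, and put $\mathcal E_\ell(k)=\mathbb E\,\ell(\hat p_k(x))$. Then:

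- $\mathcal E_{\rm Bayes}$ is the smallest misclassification probability of any learning rule;
- $\mathcal E_{\rm Gibbs}$ is the misclassification probability of a student drawn from the posterior;
- $\mathcal E_{\rm ent}$ is the optimal logarithmic loss.

Now take noiseless labels $Y_\mu=\varphi(X_\mu^\top W^*)$. We call $\varphi$ *polyhedral* if $\varphi(z)$ depends only on the signs of $\nu_j\cdot z-b_j$, $j=1,\dots,J$, for finitely many distinct hyperplanes with unit normals $\nu_j$. Let $F_j$ be the set of points that lie on the $j$-th hyperplane only and across which $\varphi$ changes value. We call $\varphi$ *non-degenerate* if the $\nu_j$ with $F_j\neq\emptyset$ span $\mathbb R^K$.

One more hypothesis ensures that all $n$ weights matter and are continuous.

- **(H4)** $\mathbb Exx^\top\succeq I/(\Lambda n)$, and $P_0$ has a density with Fisher information at most $\Lambda n$.

With $\Phi$ the standard normal distribution function, put $c_\ell=\int_{\mathbb R}\ell(\Phi(u),1-\Phi(u))\,du$. Thus
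$$c_{\rm Bayes}=\sqrt{2/\pi},\qquad c_{\rm Gibbs}=2/\sqrt\pi,\qquad c_{\rm ent}=-2\int\Phi\ln\Phi\simeq1.806 .$$

**Theorem 3.2 (Universal learning curve).** *Assume (H1)–(H4), and let $\varphi$ be polyhedral and non-degenerate. For each of the three losses,*
$$\lim_{\alpha\to\infty}\ \limsup_{n\to\infty}\ \Big|\alpha\,\mathcal E_\ell(\lfloor\alpha n\rfloor)-\frac{c_\ell}{c_{\rm ent}}\Big|=0 .$$
*The limiting constant is $0.4417\ldots$ for the Bayes error, $\sqrt2$ times this value ($\simeq0.625$) for the Gibbs error, and $1$ for the logarithmic loss.*

## 4 From independent to structured inputs, and where universality ends

### 4.1 Networks, priors and data

A fully connected first layer corresponds to $x=I_K\otimes\xi$. A tree architecture corresponds to a block-diagonal $x$, and weight sharing to a matrix of $K$ linearly independent patches. Any Boolean function that depends on all $K$ hidden signs is polyhedral and non-degenerate. This includes committee machines, parity machines and intersections of halfspaces. A classifier given by a fixed ReLU or threshold network, of any depth, is also polyhedral.

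Hypothesis (H1) holds for the standard Gaussian law and, after centring and scaling, for bounded product laws and for laws with a dimension-free log-Sobolev inequality.

For $K=1$, hypothesis (H3) holds as soon as $\mathbb E(u\cdot x)^4=o(1/n)$ uniformly over unit vectors $u$. Gaussian inputs give order $n^{-2}$, so there is much room. Here are three examples, each of which has non-Gaussian projections.

- The input has $d$ entries $\pm d^{-1/2}$, with random positions and signs, and $d\to\infty$ arbitrarily slowly.
- The input is the normalized vector of all multilinear monomials of a fixed degree in independent signs. Here (H3) follows from hypercontractivity.
- The input is uniform on the unit sphere of one of $n/d$ orthogonal subspaces of dimension $d$, chosen at random. Then $\kappa_n=3/(d+2)$, and $d\to\infty$ suffices.

### 4.2 Neighbours change the constant

Take the last example with $d=2$, a Gaussian prior and $\varphi=\operatorname{sign}$. All hypotheses hold except (H3).

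After $k\ge1$ examples in one plane, the teacher's angle in that plane is uniform on an arc of mean length $2\pi/(k+1)$. The Bayes and Gibbs errors there are $1/(2(k+1))$ and $2/(3(k+1))$. Since $k$ is asymptotically Poisson with mean $2\alpha$, the constants become $1/4$ and $1/3$. Their ratio is not $\sqrt2$, so no recounting of the parameters restores the law. Hypothesis (H3) cannot be dropped.

## 5 Structure of the proof of Theorems 3.1 and 3.2

### 5.1 The interpolating problem

Take $m$ examples, erase each label independently with probability $t$, and add the observation $Y'=R^{1/2}W^*+Z$. Let $\mathcal D$ denote all the data, inputs included, and let $\langle\cdot\rangle$ be the posterior mean. Put
$$\mathcal I(t,R)=I(W^*;\mathcal D),\qquad\Sigma=\operatorname{Cov}(W^*|\mathcal D),\qquad S(t,R)=\mathbb E\Sigma .$$
Thus $\mathcal I(0,0)$ is the original mutual information and $\mathcal I(1,R)=I_0(R)$.

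We use the matrix I-MMSE identities, valid for signals with a finite fourth moment [26]. Applied conditionally on the examples, they read
$$d_R\,\mathcal I=\tfrac12\operatorname{Tr}(S\,dR),\qquad d_RS=-\mathbb E[\Sigma\,dR\,\Sigma].\tag{1}$$
So $\mathcal I$ is concave and nondecreasing in $R$. The matrix $S$ is nonincreasing in $R$, and Lipschitz in $R$ at fixed $n$. Comparison with the estimators $0$ and $R^{-1/2}Y'$ gives $S\preceq\rho$ and, for $R\succ0$, $S\preceq R^{-1}$.

Fix $M\ge1$ and $0<s<s'$. A Lipschitz family $(R(\epsilon))_{s\le\epsilon\le s'}$ is called *expanding* if
$$sI\preceq R(\epsilon)\preceq MI\qquad\text{and}\qquad R(\epsilon')-R(\epsilon)\succeq(\epsilon'-\epsilon)I\quad\text{for }\epsilon'\ge\epsilon .$$
Error terms $o(1)$ and $o(n)$ refer to $n\to\infty$. They are uniform in $m\le Mn$, in $t\in[0,1]$ and in the expanding family.

### 5.2 Covariance concentration and the sum rule

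The next two propositions are proved in Appendix A.

**Proposition 5.1 (Covariance concentration).** *Along an expanding family,*
$$\int_s^{s'}\mathbb E\,\|x^\top(\Sigma-S)x\|\,d\epsilon=o(1).$$

**Proposition 5.2 (Gaussian prediction).** *Let $\hat p(x)=\langle P_{\rm out}(\cdot|x^\top w)\rangle$. Along an expanding family, for each of the three losses,*
$$\int_s^{s'}\big|\mathbb E\,\ell(\hat p(x))-\mathbb E_x\,e_\ell(x^\top Sx;\rho_x)\big|\,d\epsilon=o(1).$$
*Moreover $\mathbb E\,\ell_{\rm ent}(P_{\rm out}(\cdot|x^\top W^*))=\mathbb E_x\,e_{\rm ent}(0;\rho_x)+o(1)$.*

We allow the original problem a side channel of strength $L\ge0$. Theorem 3.1 uses $L=0$, and Theorem 3.2 uses a large $L$.

**Proposition 5.3 (Sum rule).** *Let $r(t,\epsilon)\succeq0$ be continuous, and set $R(t,\epsilon)=(L+\epsilon)I+\int_0^tr(t',\epsilon)\,dt'$. Suppose that $R(t,\cdot)$ is expanding on $[s,2s]$ for each $t$. With $S_{t,\epsilon}=S(t,R(t,\epsilon))$,*
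$$\mathcal I(0,LI)=\frac1s\int_s^{2s}\!d\epsilon\,\Big\{I_0\Big(LI+\int_0^1r\,dt\Big)+\int_0^1\Big[H(S_{t,\epsilon})-\tfrac12\operatorname{Tr}rS_{t,\epsilon}\Big]dt\Big\}+O(sn)+o(n),$$
*where the constant in $O(sn)$ is absolute.*

*Proof.* Let $i_k$ be the information about $W^*$ brought by a fresh example, given $k$ examples and $Y'$. This sequence is nonincreasing and lies in $[0,\ln|\mathcal Y|]$. Differentiating the binomial weights gives $\partial_t\mathcal I=-m\,\mathbb E\,i_{N'}$ with $N'\sim{\rm Bin}(m-1,1-t)$. For $N\sim{\rm Bin}(m,1-t)$,
$$0\le\mathbb E\,i_{N'}-\mathbb E\,i_N\le\ln|\mathcal Y|\,\max_k\mathbb P(N'=k).$$
The integral of the right side over $t$ is $O(m^{-1/2})$. Also
$$\mathbb E\,i_N=\mathbb E\,\ell_{\rm ent}(\hat p(x))-\mathbb E\,\ell_{\rm ent}(P_{\rm out}(\cdot|x^\top W^*)).$$
By Proposition 5.2 and (1),
$$\frac d{dt}\mathcal I(t,R(t,\epsilon))=-H(S_{t,\epsilon})+\tfrac12\operatorname{Tr}rS_{t,\epsilon},$$
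up to an error whose average over $(t,\epsilon)$ is $o(n)$. Integrate in $t$. Removing $\epsilon I$ at either endpoint costs at most $sn$, again by (1). ∎

### 5.3 Matching bounds

Let $\nu_1,\dots,\nu_J$ be unit vectors of $\mathbb R^K$. Let $g_j(v;\varrho)$ be fixed continuous functions, concave and nondecreasing in $v\ge0$. We compare $H$ with the concave function
$$\bar H(S)=m\,\mathbb E_x\sum_jg_j(\nu_j^\top x^\top Sx\nu_j;\rho_x).$$
Every $S_{t,\epsilon}$ lies in $\mathcal S_L=\{S:0\preceq S\preceq\rho,\ LS\preceq I\}$. Put $\Delta=\sup_{\mathcal S_L}|H-\bar H|$. For any set $\mathcal S$ with $\mathcal S_L\subseteq\mathcal S\subseteq\{0\preceq S\preceq I\}$, define
$$I_{\rm RS}=\inf_{S\in\mathcal S}\ \sup_{R\succeq0}\Big\{I_0(LI+R)+\bar H(S)-\tfrac12\operatorname{Tr}RS\Big\}.$$

In the two proofs below we may assume that each $\partial_vg_j$ is bounded and Lipschitz. Indeed, replacing $g_j(v)$ by $\tau^{-1}\int_\tau^{2\tau}g_j(v+u)\,du$ achieves this, and changes $\bar H/n$ by a quantity that tends to $0$ uniformly with $\tau$. The gradient
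$$\nabla\bar H(S)=m\,\mathbb E_x\sum_j\partial_vg_j(\nu_j^\top x^\top Sx\nu_j;\rho_x)\;x\nu_j\nu_j^\top x^\top$$
is then positive semidefinite, Lipschitz and nonincreasing in $S$. By (H2), its operator norm is bounded independently of $n$.

**Proposition 5.4 (Upper bound).** $\mathcal I(0,LI)\le I_{\rm RS}+\Delta+o(n)$.

*Proof.* Fix $S_0\in\mathcal S$ and take the constant path $r=2\nabla\bar H(S_0)$. The resulting family is expanding. By concavity, $S_0$ maximizes $\bar H(S)-\frac12\operatorname{Tr}rS$. The sum rule gives
$$\mathcal I(0,LI)\le I_0(LI+r)+\bar H(S_0)-\tfrac12\operatorname{Tr}rS_0+\Delta+O(sn)+o(n),$$
uniformly in $S_0$. Bound the right side by the supremum over $r$, take the infimum over $S_0$, and let $s\to0$ after $n\to\infty$. ∎

**Proposition 5.5 (Lower bound).** $\mathcal I(0,LI)\ge I_{\rm RS}-\Delta-o(n)$.

*Proof.* Following [1], choose the path adaptively:
$$\partial_tR=2\nabla\bar H(S(t,R)),\qquad R(0,\epsilon)=(L+\epsilon)I .$$
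The vector field is bounded, positive semidefinite, continuous in $t$ and Lipschitz in $R$. Hence the Picard iterates converge to a solution, which is Lipschitz in $\epsilon$.

The field is also nondecreasing in $R$, being the composition of two nonincreasing maps. By induction, every Picard iterate satisfies $R(t,\epsilon')\succeq R(t,\epsilon)+(\epsilon'-\epsilon)I$ for $\epsilon'\ge\epsilon$. So does the limit, and the family is expanding.

Write $r=2\nabla\bar H(S_{t,\epsilon})$. By the sum rule and the concavity of $I_0$, the information $\mathcal I(0,LI)$ is at least the average over $(t,\epsilon)$ of
$$I_0(LI+r)+\bar H(S_{t,\epsilon})-\tfrac12\operatorname{Tr}rS_{t,\epsilon},\tag{2}$$
minus $\Delta+O(sn)+o(n)$.

The matrix $S_{t,\epsilon}$ maximizes $\bar H(S)-\frac12\operatorname{Tr}rS$. Thus (2) can only decrease if $S_{t,\epsilon}$ is replaced by $S'=S(1,LI+r)\in\mathcal S_L$. By (1), $r$ maximizes the concave function $R\mapsto I_0(LI+R)-\frac12\operatorname{Tr}RS'$. Hence (2) is at least $I_{\rm RS}$. Let $s\to0$ after $n\to\infty$. ∎

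*Proof of Theorem 3.1.* Take $L=0$, $J=1$, $\mathcal S=\mathcal S_0$ and $g_1(v;\varrho)=h(\min(v,\varrho);\varrho)$. This choice is allowed by Lemma A.1, and it gives $\Delta=0$. ∎

### 5.4 The large $\alpha$ limit

Assume now the hypotheses of Theorem 3.2, so that $h=e_{\rm ent}$. Let $\pi_j(\varrho)$ be the integral over $F_j$ of the density of $\mathcal N(0,\varrho)$. The following lemma is proved in Appendix B.

**Lemma 5.6 (Small variance).** *Uniformly on $\mathcal A$, as $V\to0$,*
$$e_\ell(V;\varrho)=c_\ell\sum_j\pi_j(\varrho)\,(\nu_j^\top V\nu_j)^{1/2}+o(\|V\|^{1/2}).$$
*For some $c>0$, the sum is at least $c\|V\|^{1/2}$ for all $V\succeq0$, and $e_{\rm Bayes}(V;\varrho)\ge c\|V\|^{1/2}$ on all of $\mathcal A$.*

The three losses are thus proportional once $V$ is small. We force $V$ to be small with a strong side channel, and then show that this channel tells the student almost nothing new.

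*Proof of Theorem 3.2.* Write $I(k,u)$, $S(k,u)$ and $\mathcal E_\ell(k,u)$ for the information, mean covariance and losses with $k$ examples and side channel $R=uI$. The losses are nonincreasing in $k$ and $u$, and
$$I(k+1,u)-I(k,u)=\mathcal E_{\rm ent}(k,u).\tag{3}$$

Fix $0<\eta<1/16$ and put $L=\eta^2\alpha^2$, with $\alpha$ so large that $L\ge1$. The symbol $o_\alpha(1)$ denotes a term that vanishes when $n\to\infty$ and then $\alpha\to\infty$, at fixed $\eta$. Constants depend only on $\Lambda$ and $\varphi$. By (H2) and (H4), whenever $0\preceq S\preceq I/u$,
$$\operatorname{Tr}S\le\Lambda n\,\mathbb E_x\operatorname{Tr}(x^\top Sx)\le\Lambda Kn\,u^{-1/2}\,\mathbb E_x\|x^\top Sx\|^{1/2}.\tag{4}$$

*Step 1: the logarithmic loss with the side channel.* Let $\alpha n/2\le k\le2\alpha n$. Apply Propositions 5.4 and 5.5 with $m=k$, $\mathcal S=\{0\preceq S\preceq I/L\}$ and $\bar H=kA$, where
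$$A(S)=c_{\rm ent}\,\mathbb E_x\sum_j\pi_j(\rho_x)\,(\nu_j^\top x^\top Sx\nu_j)^{1/2}.$$
Lemma 5.6 gives $\Delta\le k\cdot o(L^{-1/2})=n\,o_\alpha(1)$.

With $\mathsf h$ denoting differential entropy,
$$I_0(R)=\mathsf h(W^*+R^{-1/2}Z)-\tfrac n2\ln(2\pi e)+\tfrac12\ln\det R .$$
For $R\succeq LI$, the first term lies between $\mathsf h(W^*)$ and $\mathsf h(W^*+L^{-1/2}Z)$. By de Bruijn's identity and (H4), these differ by at most $\Lambda n/(2L)$. Up to this error the supremum over $R$ is explicit, and is attained at $LI+R=S^{-1}$. Hence, with $C_n$ independent of $k$,
$$I(k,L)=C_n+\phi(k)+n\,o_\alpha(1),\qquad\phi(k)=\min_{0\prec S\preceq I/L}\Big\{kA(S)+\tfrac L2\operatorname{Tr}S-\tfrac12\ln\det S\Big\}.$$

Truncating the eigenvalues of $S$ at $1/L$ lowers the objective. So a minimizer $S_k$ also minimizes over all $S\succ0$. Since $A$ is homogeneous of degree $1/2$, stationarity under $S\mapsto\lambda S$ gives
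$$kA(S_k)+L\operatorname{Tr}S_k=n .$$
By (4) and Lemma 5.6, $L\operatorname{Tr}S_k\le Cn\sqrt L\,A(S_k)\le2C\eta\,kA(S_k)$. Therefore $A(S_k)=(1+O(\eta))\,n/k$.

The function $\phi$ is concave in the real variable $k$, with derivative $A(S_k)$ almost everywhere. By (3), for $\alpha n/2\le k<k'\le2\alpha n$,
$$\sum_{k\le j<k'}\mathcal E_{\rm ent}(j,L)=n\big[\ln(k'/k)+O(\eta)+o_\alpha(1)\big].$$
Apply this to windows of length $\sqrt\eta\,\alpha n$ on either side of $k$, and use monotonicity. We obtain
$$\alpha\,\mathcal E_{\rm ent}(k,L)=1+O(\sqrt\eta)+o_\alpha(1)\qquad\text{for }|k-\alpha n|\le\sqrt\eta\,\alpha n .\tag{5}$$

*Step 2: the side channel is nearly useless.* We first need a crude bound on the error. On $k\ge n$ inputs, the $Jk$ affine functions of $w$ that determine the labels have at most $(2eJk/n)^n$ sign patterns. So for each label $y$, the class of sets $\{x:\varphi(x^\top w)=y\}$ has VC dimension $O(n)$.

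A class of VC dimension $D$ has a prediction rule with expected error $O(D/k)$, for every target in the class and every input law [2]. Running one such rule per label gives $\mathcal E_{\rm Bayes}(k,u)\le Cn/k$.

Let $k_0=\lceil\alpha n/2\rceil$. Combine (1), (4), Lemma 5.6, and Proposition 5.2 for the family $R(\epsilon)=\epsilon I$ on $[\eta,L]$:
$$I(k_0,L)-I(k_0,0)=\frac12\int_0^L\operatorname{Tr}S(k_0,u)\,du\le\frac{\eta n}2+Cn\int_\eta^L\frac{\mathcal E_{\rm Bayes}(k_0,u)}{\sqrt u}\,du+o(n).$$
The right side is at most $C'\eta n$ for large $n$, since $\sqrt L=\eta\alpha$.

By (3), the nonnegative differences $\mathcal E_{\rm ent}(k,0)-\mathcal E_{\rm ent}(k,L)$ telescope. Their sum over $k\ge k_0$ is thus at most $C'\eta n$. So there are integers $k_-\le\lfloor\alpha n\rfloor\le k_+$, both in the range of (5), with
$$\mathcal E_{\rm ent}(k_\pm,0)-\mathcal E_{\rm ent}(k_\pm,L)=O(\sqrt\eta/\alpha).\tag{6}$$

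*Step 3: the other losses.* Let $k=k_\pm$. By (5) and (6), $\alpha\mathcal E_{\rm ent}(k,u)=1+O(\sqrt\eta)+o_\alpha(1)$ for all $u\in[0,L]$. Proposition 5.2 provides $u\in[L/2,L]$ at which, for all three losses,
$$\mathcal E_\ell(k,u)=\mathbb E_x\,e_\ell(x^\top S(k,u)x;\rho_x)+o(1).$$
As $S(k,u)\preceq2I/L$, Lemma 5.6 yields
$$\alpha\,\mathcal E_\ell(k,u)=\frac{c_\ell}{c_{\rm ent}}\,\alpha\,\mathcal E_{\rm ent}(k,u)+o_\alpha(1)=\frac{c_\ell}{c_{\rm ent}}+O(\sqrt\eta)+o_\alpha(1).$$

It remains to pass to $u=0$ for the Bayes and Gibbs errors. Let $\hat p_u$ and $\hat p_0$ be the two predictive laws. The Hellinger distance is controlled by relative entropy, so (6) gives
$$\mathbb E\big|\sqrt{\hat p_u}-\sqrt{\hat p_0}\big|^2\le\mathbb E\,{\rm KL}(\hat p_u\|\hat p_0)=\mathcal E_{\rm ent}(k,0)-\mathcal E_{\rm ent}(k,u)=O(\sqrt\eta/\alpha).$$
Now $\ell_{\rm Bayes}(p)^{1/2}$ is the smallest norm of $\sqrt p$ with one coordinate deleted. Likewise $\ell_{\rm Gibbs}(p)^{1/2}$ is the Frobenius norm of the off-diagonal part of $\sqrt p\sqrt p^{\,\top}$. Both are 2-Lipschitz functions of $\sqrt p$. The triangle inequality in $L^2$ then gives
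$$\alpha\,\mathcal E_\ell(k_\pm,0)=c_\ell/c_{\rm ent}+O(\eta^{1/4})+o_\alpha(1).$$
The value at $\lfloor\alpha n\rfloor$ lies between those at $k_+$ and $k_-$. Let $\eta\to0$. ∎

## 6 Discussion

The constant $0.442$ has two sources. Scale invariance fixes the information brought by a new label at $n/m$. Gaussianity of the posterior across the decision boundary fixes the ratio between error and information. Neither step depends on the details of the data or of the network.

The order of limits matters. We keep $K$ fixed, whereas taking $K\to\infty$ first in the committee machine leads to the doubled Gibbs constant $1.25$ [1, 8]. Our proof gives no rate of convergence and does not describe the crossover between the two.

We have not proved a formula at finite $\alpha$ for $K\ge2$. The sum rule holds there, but the matching bounds need concavity. We have also treated only the first layer as unknown, and our results are information-theoretic. It would be interesting to know how structure in the data affects the computational gap identified in [1].

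# Supplementary material

## A Proof details for Propositions 5.1 and 5.2

### A.1 Regular channels

Call a channel *regular* if it is Lipschitz in $z$ and bounded below by a constant $p_0>0$. For each $\eta>0$ there is a smooth regular channel $\tilde P$ with
$$\mathbb E\sum_y|P_{\rm out}(y|z)-\tilde P(y|z)|\le\eta\qquad\text{for }z\sim\mathcal N(0,\varrho)\text{ and all }\Lambda^{-1}I\preceq\varrho\preceq I .\tag{7}$$
To obtain it, mollify $P_{\rm out}$ and mix it with the uniform law. The bound is uniform in $\varrho$ because these densities are at most $\Lambda^{K/2}$ times the standard one.

**Lemma A.1 (The second auxiliary problem).** *Each $e_\ell$ is continuous on $\mathcal A$ and nondecreasing in $V$. If $K=1$, then $h$ is concave in $V$.*

*Proof.* By (7), $e_\ell$ is a uniform limit of the same function for smooth regular channels, so it suffices to treat those. Continuity is then clear, and monotonicity follows from Jensen's inequality.

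For $K=1$, let $\beta_q$ be a Brownian motion and set
$$p_y=\mathbb E_U\tilde P(y|\beta_q+\sqrt{\varrho-q}\,U),\qquad p'_y=\mathbb E_U\partial_z\tilde P(y|\beta_q+\sqrt{\varrho-q}\,U).$$
Both are martingales in $q$. Itô's formula gives $\frac d{dq}\mathbb E\sum_yp_y\ln p_y=\frac12\mathbb E\sum_yp_y'^2/p_y$. This is nondecreasing in $q$, because $(a,b)\mapsto b^2/a$ is convex. So $-e_{\rm ent}(\varrho-q;\varrho)$ is convex in $q$. This scalar convexity also appears in [12]. ∎

### A.2 Concentration of the information

Fix $\delta\in(0,1]$. For $0\preceq B\preceq I$, consider a further observation $Y''=(\delta B)^{1/2}W^*+Z''$ with independent standard Gaussian noise. Let $\mathcal J_B$ be the mutual information between $W^*$ and $Y''$ under the conditional law given $\mathcal D$. It is a function of $\mathcal D$.

**Lemma A.2.** *Let $R\preceq MI$, and let $\mathcal M$ be a deterministic set of $e^{o(n)}$ such matrices $B$. Then*
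$$\mathbb E\max_{B\in\mathcal M}(\mathbb E\mathcal J_B-\mathcal J_B)_+=o(n).$$

We prove this here for regular channels. That covers the case $t=1$, in which no label is observed. General channels are treated in Section A.5.

*Proof for regular channels.* Let $T$ be a matrix with $n$ columns, at most $2n$ rows, and $T^\top T\preceq(M+1)I$. Let $\bar Y=TW^*+\bar Z$, with $\bar Z$ standard Gaussian. Define
$$G=-\ln\int P_0(dw)\,e^{-|\bar Y-Tw|^2/2}\prod_{\mu\text{ not erased}}P_{\rm out}(Y_\mu|X_\mu^\top w)\ \ge0,\qquad\Gamma=\sqrt{2G+n}.$$
The Gibbs variational formula gives $G\ge\frac12\langle|\bar Y-Tw|^2\rangle\ge\frac12|\nabla_{\bar Y}G|^2$. So $\Gamma$ is 1-Lipschitz in $\bar Y$. Changing one example changes $\Gamma$ by at most $\ln(1/p_0)/\sqrt n$.

We control the three sources of randomness in turn.

- Given $(W^*,\bar Z)$, the examples are independent, and McDiarmid's inequality applies to $\Gamma$.
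- Given $W^*$, Gaussian concentration applies to $\mathbb E[\Gamma|W^*,\bar Z]$.
- The function $w\mapsto\mathbb E[\Gamma|W^*=w]$ is $O(1)$-Lipschitz, so (H1) applies to it. To see this, use the same inputs, erasures and noise for two teachers $w,w'$, and couple their labels maximally. Then $\bar Y$ moves by at most $\sqrt{M+1}\,|w-w'|$. The expected number of differing labels is at most $Cm\,\mathbb E|x^\top(w-w')|\le Cm\sqrt{\Lambda/n}\,|w-w'|$.

Hence for each $\eta>0$ there is $c>0$ with $\mathbb P(|\Gamma-\mathbb E\Gamma|>\eta\sqrt n)\le6e^{-cn}$.

Jensen's inequality gives $G\le m\ln(1/p_0)+\frac12\int|\bar Y-Tw|^2P_0(dw)$, so $\mathbb E\Gamma^4=O(n^2)$. By Cauchy–Schwarz, for $\eta\le1$,
$$\mathbb E\big(|\Gamma^2-(\mathbb E\Gamma)^2|-C\eta n\big)_+\le Cn\,e^{-cn/2}.$$
Summing this bound over any $e^{o(n)}$ choices of $T$ shows that $\mathbb E\max_T|G-\mathbb EG|=o(n)$.

Let $G_0$ correspond to $\bar Y=Y'$, and $G_B$ to $\bar Y=(Y',Y'')$. The information density is
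$$\Theta_B\equiv\ln\frac{p(Y''|W^*)}{p(Y''|\mathcal D)}=G_B-G_0-\tfrac12|Z''|^2 .$$
It follows that
$$\mathbb E\max_{B\in\mathcal M}|\Theta_B-\mathbb E\Theta_B|=o(n).\tag{8}$$
Since $\mathcal J_B=\mathbb E[\Theta_B|\mathcal D]$, the claim follows. ∎

### A.3 Covariance concentration: Proof of Proposition 5.1

By polarization it suffices to treat $\xi^\top(\Sigma-S)\xi$, where $\xi=xu$ for a fixed unit vector $u\in\mathbb R^K$. Define an operator from $L^2(P_X)$ to symmetric matrices, and a set of matrices, by
$$\mathcal Tf=\frac n\Lambda\,\mathbb E_x[f(x)\,\xi\xi^\top],\qquad\mathcal B=\{\mathcal Tf:0\le f\le1\}.$$
By (H2), every $B\in\mathcal B$ satisfies $0\preceq B\preceq I$.

*A small net.* The operator $\mathcal T^*\mathcal T$ has kernel $(n/\Lambda)^2(\xi\cdot\xi')^2$. So the fourth powers of the singular values of $\mathcal T$ sum to at most $n^3\kappa_n$. Put $\eta_n=\kappa_n^{1/5}$. At most $\eta_nn$ singular values exceed $\eta_n\sqrt n$.

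Thus $\mathcal B$ lies within Frobenius distance $\eta_n\sqrt n$ of a subspace of dimension at most $\eta_nn$. It also lies in the ball of radius $\sqrt n$. A volume argument gives a $3\eta_n\sqrt n$-net $\mathcal M\subseteq\mathcal B$ of size at most $(3/\eta_n)^{\eta_nn}=e^{o(n)}$. This is the only place where (H3) is used.

*A one-sided bound.* Put $S_+=S(t,R+\delta I)$. The Gaussian bound on entropy and (1) give, respectively,
$$\mathcal J_B\le\tfrac\delta2\operatorname{Tr}B\Sigma,\qquad\mathbb E\mathcal J_B=\mathcal I(t,R+\delta B)-\mathcal I(t,R)\ge\tfrac\delta2\operatorname{Tr}BS_+ .$$
Let $\Xi$ be the maximum in Lemma A.2. Simultaneously for all $B\in\mathcal B$,
$$\operatorname{Tr}B(S_+-\Sigma)\le\frac{2\Xi}\delta+3\eta_n\sqrt n\,\big(\sqrt n+\|\Sigma\|_F\big).$$
Choose $f$ to be the indicator of $\{\xi^\top S_+\xi>\xi^\top\Sigma\xi\}$. The left side becomes $\frac n\Lambda\mathbb E_x(\xi^\top(S_+-\Sigma)\xi)_+$. Since $\mathbb E\Sigma=S\succeq S_+$,
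$$\mathbb E|\xi^\top(\Sigma-S)\xi|=2\,\mathbb E(\xi^\top(S-\Sigma)\xi)_+\le\frac{2\Lambda}n\Big[\operatorname{Tr}(S-S_+)+\frac{2\,\mathbb E\Xi}\delta+3\eta_n\big(n+\sqrt n\,\mathbb E\|\Sigma\|_F\big)\Big].\tag{9}$$

*Averaging over $\epsilon$.* The function $\psi(\epsilon)=\operatorname{Tr}S(t,R(\epsilon))$ takes values in $[0,n]$. Because the family is expanding, (1) gives $-\psi'\ge\mathbb E\|\Sigma\|_F^2$ almost everywhere. It also gives $\operatorname{Tr}S_+\ge\psi(\epsilon+\delta)$ for $\epsilon\le s'-\delta$. Hence
$$\int_s^{s'}\mathbb E\|\Sigma\|_F^2\,d\epsilon\le n,\qquad\int_s^{s'}\operatorname{Tr}(S-S_+)\,d\epsilon\le2\delta n .$$
The integral of (9) is therefore at most $4\Lambda\delta+o(1)$. Let $\delta\to0$. ∎

### A.4 Gaussian marginals

Fix $x$ with $\|x\|\le1$. Let $\omega=\langle x^\top w\rangle$, and let $Q_x$ be the posterior law of $x^\top w-\omega$. Write $d_{\rm BL}$ for the bounded Lipschitz distance. The next lemma is a stable form of a classical fact: a law whose exponential tilts all have the same variance is Gaussian.

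**Lemma A.3 (Posterior marginals).** *For all $s,\eta>0$ there is $\eta'>0$, depending only on $s,\eta,K$, with the following property. If $R\succeq sI$ and $\mathbb E\|x^\top(\Sigma-S)x\|\le\eta'$, then $\mathbb E\,d_{\rm BL}(Q_x,\mathcal N(0,x^\top Sx))\le\eta$.*

*Proof.* Take any sequence of models and inputs along which $\mathbb E\|x^\top(\Sigma-S)x\|\to0$ and $x^\top Sx\to V$. By compactness, it suffices to show that $Q_x\to\mathcal N(0,V)$ weakly in probability.

Fix $u\in\mathbb R^K$ with $|u|\le1$. Put $\xi=xu$ and $a=R^{-1/2}\xi$, so that $|a|^2\le1/s$. Let $\chi(\lambda)=\ln\int e^{\lambda u\cdot z}Q_x(dz)$.

Replacing the noise $Z$ by $Z+\lambda a$ tilts the posterior by $e^{\lambda\xi\cdot w}$. Hence $\chi''(\lambda)$ is the value of $\xi^\top\Sigma\xi$ at the shifted noise. For $|\lambda|\le1$ and $b>0$, a Gaussian change of variables gives
$$\mathbb E\big[\mathbf 1\{|a\cdot Z|\le b\}\,|\chi''(\lambda)-\xi^\top S\xi|\big]\le e^{b+1/(2s)}\,\mathbb E|\xi^\top(\Sigma-S)\xi| .$$
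Also $\mathbb P(|a\cdot Z|>b)\le1/(sb^2)$. Therefore $\int_0^1|\chi''(\lambda)-u^\top Vu|\,d\lambda\to0$ in probability. Since $\chi(0)=\chi'(0)=0$, we get $\chi(1)\to\frac12u^\top Vu$ in probability.

Every subsequence thus has a further one along which, almost surely, the Laplace transform of $Q_x$ converges on a countable dense subset of the unit ball. By convexity it converges on the open ball, and this implies weak convergence to $\mathcal N(0,V)$. ∎

**Lemma A.4 (Prior marginals).** *We have $\mathbb E_x\,d_{\rm BL}({\rm Law}(x^\top W^*|x),\mathcal N(0,\rho_x))\to0$. Consequently $\mathbb Ef(x^\top W^*)-\mathbb Ef(\rho_x^{1/2}U)\to0$ for every bounded, almost everywhere continuous $f$.*

*Proof.* Take $t=1$ and $R=\epsilon I$ with $\epsilon\in[s,2s]$. Proposition 5.1 is already established in this case. Since $\mathbb E|\omega|^2=\operatorname{Tr}(\rho_x-x^\top Sx)$, the mean distance in the statement is at most
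$$\mathbb E\,d_{\rm BL}(Q_x,\mathcal N(0,x^\top Sx))+2\sqrt{\Lambda\operatorname{Tr}(\rho-S)/n}.$$
By Lemma A.3, the average of the first term over $\epsilon$ tends to $0$.

For the second term, put $\hat W=\langle w\rangle$, so that $\operatorname{Tr}(\rho-S)=\mathbb E\,W^*\!\cdot\hat W$. Consider the event $E=\{W^*\!\cdot\hat W>\eta\sqrt n\,|\hat W|\}$. If $W^*$ and $Y'$ were independent, (H1) would bound its probability by $2e^{-c(\eta)n}$. Their mutual information is at most $sn$, so data processing gives
$$\mathbb P(E)\le\frac{sn+\ln2}{c(\eta)n-\ln2}.$$
By Cauchy–Schwarz, $\operatorname{Tr}(\rho-S)\le\eta n+n\sqrt{\Lambda\,\mathbb P(E)}$. Let $n\to\infty$, then $s\to0$, then $\eta\to0$.

The last assertion follows because $\rho_x$ stays in a compact set of invertible matrices. ∎

### A.5 Proof of Lemma A.2 for general channels

Take $\tilde P$ as in (7). Generate labels $\tilde Y_\mu$ from it with the same erasures, coupling each maximally with $Y_\mu$ given $X_\mu^\top W^*$. By Lemma A.4, $\mathbb P(Y_\mu\ne\tilde Y_\mu)\le\eta$ for large $n$. By Fano's inequality, the conditional entropies ${\rm Ent}(Y|\tilde Y)$ and ${\rm Ent}(\tilde Y|Y)$ are at most $m\gamma(\eta)$, where $\gamma(\eta)\to0$ as $\eta\to0$.

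Let $\tilde{\mathcal D}$ and $\tilde\Theta_B$ refer to the new labels. Given $W^*$, the observation $Y''$ is independent of everything else. So extra conditioning can only reduce its mean information about $W^*$. This gives
$$\mathbb E\mathcal J_B\le{\rm Ent}(\tilde Y|Y)+I(W^*;Y''|\mathcal D,\tilde Y)\le m\gamma(\eta)+\mathbb E\tilde\Theta_B .$$
Together with $p(Y''|\tilde{\mathcal D})\ge\mathbb P(Y|\tilde{\mathcal D})\,p(Y''|\tilde{\mathcal D},Y)$, it also gives
$$\mathcal J_B\ge\mathbb E\Big[\ln\frac{p(Y''|W^*)}{p(Y''|\tilde{\mathcal D},Y)}\,\Big|\,\mathcal D\Big]\ge\mathbb E[\tilde\Theta_B|\mathcal D]-\mathbb E\Big[\ln\frac1{\mathbb P(Y|\tilde{\mathcal D})}\,\Big|\,\mathcal D\Big].$$
The subtracted term is nonnegative, does not depend on $B$, and has mean at most $m\gamma(\eta)$. By (8) for the regular channel, the expectation in Lemma A.2 is at most $2m\gamma(\eta)+o(n)$. Let $\eta\to0$. ∎

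Proposition 5.1 now holds for all channels.

### A.6 Gaussian prediction: Proof of Proposition 5.2

The last assertion is a case of Lemma A.4. For the first, Proposition 5.1 and Lemmas A.3 and A.4 show that the two distances
$$\mathbb E\,d_{\rm BL}(Q_x,\mathcal N(0,x^\top Sx))\qquad\text{and}\qquad d_{\rm BL}({\rm Law}(x^\top W^*|x),\mathcal N(0,\rho_x))$$
tend to $0$ in measure over $(\epsilon,x)$. The losses are bounded. It therefore suffices to consider deterministic sequences of models and inputs along which both distances vanish and $(x^\top Sx,\rho_x)\to(V,\varrho)$, and to show that $\mathbb E\,\ell(\hat p(x))\to e_\ell(V;\varrho)$.

Given $\mathcal D$, the law of $x^\top W^*-\omega$ is $Q_x$. Hence for $\theta\in\mathbb R^K$,
$$\mathbb Ee^{i\theta\cdot x^\top W^*}=e^{-\theta^\top V\theta/2}\,\mathbb Ee^{i\theta\cdot\omega}+o(1).$$
So $\omega$ converges in law to $\mathcal N(0,\varrho-V)$.

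For $\tilde P$ as in (7), the law $\tilde p=\int\tilde P(\cdot|\omega+z)\,Q_x(dz)$ is a continuous function of $(\omega,Q_x)$. Thus $\mathbb E\,\ell(\tilde p)$ converges to the value of $e_\ell(V;\varrho)$ for the channel $\tilde P$. Finally,
$$\mathbb E\sum_y|\hat p_y-\tilde p_y|\le\mathbb E\sum_y|P_{\rm out}(y|x^\top W^*)-\tilde P(y|x^\top W^*)|\le\eta+o(1),$$
and the same bound holds in the auxiliary problem. Since $\ell$ is uniformly continuous, letting $\eta\to0$ completes the proof. ∎

## B The small variance expansion: Proof of Lemma 5.6

Put $\sigma=\|V\|^{1/2}$, $\sigma_j=(\nu_j^\top V\nu_j)^{1/2}$, $r=\sigma^{2/3}$ and $a_j=\nu_j\cdot\omega-b_j$. The event $|V^{1/2}U|>r$ has probability smaller than any power of $\sigma$. Each loss is Hölder continuous and vanishes on point masses. There are three cases for $\omega$.

- If $|a_j|>r$ for all $j$, then $\ell(p(\omega))=o(\sigma)$.
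- The event that $|a_j|\le r$ for two or more indices has probability $O(r^2)=o(\sigma)$, because the hyperplanes are distinct.
- Suppose that $|a_j|\le r$ for exactly one $j$. Then the ball of radius $r$ around $\omega$ meets only the $j$-th hyperplane. The labels on its two sides differ exactly when $\omega-a_j\nu_j\in F_j$. In that case $\ell(p(\omega))=\ell(\Phi(a_j/\sigma_j),1-\Phi(a_j/\sigma_j))+o(\sigma)$, and otherwise $\ell(p(\omega))=o(\sigma)$.

Let $f$ be the density of $\mathcal N(0,\varrho-V)$. We obtain
$$e_\ell(V;\varrho)=\sum_j\int_{-r}^r\ell\big(\Phi(a/\sigma_j),1-\Phi(a/\sigma_j)\big)\int_{F_j}f(\zeta+a\nu_j)\,d\zeta\,da+o(\sigma),$$
where terms with $\sigma_j=0$ vanish. The inner integral tends to $\pi_j(\varrho)$, uniformly in $|a|\le r$ and in $\varrho$. Since $r/\sigma_j\to\infty$, the $j$-th term is $(c_\ell\pi_j(\varrho)+o(1))\sigma_j$. This proves the expansion.

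If $F_j$ is nonempty, it is relatively open in its hyperplane, so $\pi_j$ is bounded below on our compact set of covariances. The corresponding normals span $\mathbb R^K$. Hence $\sum_j\pi_j\sigma_j\ge c\|V\|^{1/2}$.

Finally, $\|V\|\le1$ on $\mathcal A$. For a small fixed $\tau>0$, Lemma A.1 and the expansion give
$$e_{\rm Bayes}(V;\varrho)\ge e_{\rm Bayes}(\tau V;\varrho)\ge c'\|V\|^{1/2}$$
on all of $\mathcal A$. ∎
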